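\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\reals}{\kw{real}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\inl}{\mathrm{inl}}
\newcommand{\inr}{\mathrm{inr}}
\newcommand{\roll}{\mathrm{roll}}
\newcommand{\unroll}{\mathrm{unroll}}
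\newcommand{\pto}{\rightharpoonup}
\newcommand{\both}{\rightleftharpoons}
\newcommand{\shs}{\mathsf{s}}
\newcommand{\shr}{\mathsf{r}}

\title{Automatic Differentiation for ML-family languages:\\
correctness via germs and truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Lucatelli Nunes and
V\'ak\'ar that dual numbers Automatic Differentiation (AD), in forward and
reverse mode, is correct for a call-by-value language with higher-order
functions, conditionals on real numbers, term recursion and arbitrary recursive
types. The hypotheses are theirs: the primitives are differentiable on open
domains and come with correct derivatives, the sign test is undefined at zero,
and the input and output types of the program contain no function types.

The proof fixes one input point and cuts off every recursion, on terms and on
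types, at a finite depth. A logical relation defined by structural induction
then suffices. The cut-off is removed only at the output type, where chains are
eventually constant. Beyond the construction of the standard $\omega$-cpo
semantics, we use nothing deeper than the chain rule.
\end{abstract}

\section*{Introduction}

\paragraph{Logical relations.}
A logical relation states, type by type, what it means for two interpretations
of a program to agree. For simple types, one defines it by induction on types
and verifies it by induction on terms. A recursive type $\mu\alpha.\tau$ breaks
this pattern. Its relation ought to be the relation of its own unfolding, and
when $\alpha$ occurs to the left of an arrow, this equation is not even
monotone. In denotational semantics one usually solves it among relations that
are closed under suprema of chains \cite{reynolds,pitts}.

\paragraph{AD for expressive languages.}
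Dual numbers AD replaces each real number in a program by a number together with
a tangent vector, and each primitive operation by a version that also propagates
tangents. Lucatelli Nunes and V\'ak\'ar proved that this transformation computes
derivatives for an ML-like language with partial operations, recursion and
recursive types \cite[Theorem~9.22]{LV}. Their theorem gives three things at
once: every program between data types has an open domain and is differentiable
there, the transformed program is defined at exactly the corresponding inputs,
and it returns the derivative.

\paragraph{Our contribution.}
We reprove that theorem with the same hypotheses and conclusion
(Theorem~\ref{thm:main}). Recursive types may be nested and of mixed variance,
the input and output may be recursive data, and the derivatives of the
primitives need not be continuous. A different choice of relation on the reals
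also recovers the almost everywhere version for piecewise analytic primitives
(Theorem~\ref{thm:ae}). No result of \cite{LV} is used. We do not reprove the
general categorical lifting theorem \cite[Theorem~9.14]{LV}, since our argument
has no need for it.

\paragraph{Where was the difficulty, and what becomes simpler?}
The proof in \cite{LV} is the simplest one we know for this language. It builds
a full model of the language out of relations. This takes an enriched category
of chain-closed relations, a lifting of the partiality monad indexed by the open
subsets of $\RR^n$, and the solution of recursive domain equations in that
category \cite[Sections~7, 8.2 and~9.8]{LV}. Even the elementary outline in
\cite[Section~1]{LV} depends on chain-closure and on the existence of
recursively defined relations.

Our proof omits all three steps. Its relations are plain sets, with no closure
condition to check. The lifting to partial computations is a one-line
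definition. No recursive equation between relations is solved, either here or by
citation. The treatment of recursive types rests instead on one structural
induction, Lemma~\ref{lem:shift}.

\paragraph{Prerequisites.}
The reader needs the usual $\omega$-cpo semantics of call-by-value languages,
which is required already to state the theorem. We recall it in
Section~\ref{sec:semantics}.

\paragraph{Conventions.}
A \emph{cpo} is a poset with suprema of $\omega$-chains, possibly without a least
element. Sets, including $\RR$, are discretely ordered. A \emph{partial map}
$X\pto Y$ is an $\omega$-continuous map $X\to Y_\bot$. Partial maps form a cpo
$[X\pto Y]$, whose least element is the nowhere defined map $\Omega$. We keep
$\Omega$ distinct from the new bottom of $[X\pto Y]_\bot$. Application, tupling
and constructors are \emph{strict}: they return $\bot$ if an operand is $\bot$.

\section{Key ideas}

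\subsection*{Work at one point}
Differentiability, and openness of a domain, can be checked one point at a time.
We therefore fix an input $a\in\RR^n$ and its tangents. We compare the
\emph{germ} at $a$ of the original computation with the \emph{single value}
produced by the transformed one. They agree if both are undefined at $a$, or if
the first is defined near $a$ and the second is its dual number. The former case
asks nothing about points other than $a$. This matters for the sign test at
$a=0$, which is undefined at $a$ and defined everywhere else.

\subsection*{Stop after $N$ steps}
For a type $\mu\alpha.\tau$, start from the empty relation $S_0$ and apply $\tau$
repeatedly to get $S_1,S_2,\dots$. The sequence need not be monotone: for
$\mu\alpha.\alpha\to\alpha$ it begins $S_0\subsetneq S_1\supsetneq S_2$. We do
not seek a limit. We fix $N$ and take $S_N$ as the relation at
$\mu\alpha.\tau$. The unfolded type then carries $S_{N+1}$, so rolling and
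unrolling are off by one.

The semantics of $\mu\alpha.\tau$ comes with projections $p_N$ that increase to
the identity, and $p_N$ maps each of $S_N$ and $S_{N+1}$ into the other, up to
divergence. Inserting $p_N$ at every roll and unroll thus repairs the mismatch.
This changes the meaning of the program. However, for a given input and an
output of data type, the result is unchanged once $N$ is large enough.

\section{Overview}
Sections~\ref{sec:language} and~\ref{sec:semantics} recall the language, the AD
transformation and their semantics, and say what correctness means.
Section~\ref{sec:relations} contains the logical relations argument. It shows
that any relation between germs and dual numbers that is respected by the
primitives is respected by all programs between data types. Derivatives play no
part in it. Sections~\ref{sec:correctness} and~\ref{sec:ae} apply this result to
two choices of relation, and Section~\ref{sec:related} discusses earlier work.

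\section{The language and its AD transformation}\label{sec:language}

\subsection{Source language}
We use the language of \cite[Sections~5.1 and~9.1]{LV}. Its types and terms are
\begin{align*}
\tau,\sigma ::={}& \alpha \mid \reals \mid \kw{0} \mid \kw{1} \mid
 \tau\times\sigma \mid \tau\sqcup\sigma \mid \tau\to\sigma \mid \mu\alpha.\tau,\\
t ::={}& x \mid \underline{c} \mid \op(t_1,\dots,t_m) \mid \sign\,t \mid
 \tup{} \mid \tup{t_1,t_2} \mid \inl\,t \mid \inr\,t \mid \roll\,t \mid \unroll\,t\\
 \mid{}& \lambda x.t \mid t_1\,t_2 \mid \mu f.t \mid
 \kw{let}\ x=t_1\ \kw{in}\ t_2 \mid \kw{case}\ t\ \kw{of}\ \{P_i\to t_i\}_i .
\end{align*}
A case expression has the single pattern $\tup{x,y}$ at a product type, the two
patterns $\inl\,x$ and $\inr\,y$ at a sum type, and no pattern at $\kw{0}$. Typing
is as usual. Constants $\underline c$ have type $\reals$, each primitive $\op$
takes $m$ reals to a real, and $\sign$ takes a real to $\kw{1}\sqcup\kw{1}$. Term
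recursion $\mu f.t$ is formed at function types. The operations $\roll$ and
$\unroll$ pass between $\tau[\mu\alpha.\tau/\alpha]$ and $\mu\alpha.\tau$.

We treat two constructs of \cite{LV} as abbreviations:
\begin{align*}
\kw{case}\ t_1\ \kw{of}\ \roll\,x\to t_2
 &\;:=\; \kw{let}\ x=\unroll\,t_1\ \kw{in}\ t_2,\\
\kw{iterate}\ t_1\ \kw{from}\ x=t_2
 &\;:=\; \bigl(\mu f.\lambda x.\,\kw{case}\ t_1\ \kw{of}\
   \{\inl\,y\to f\,y \mid \inr\,y\to y\}\bigr)\,t_2 .
\end{align*}
Expanding them preserves denotations and commutes with the transformation below.
The types in a typing derivation are taken to be closed, so a polymorphic program
is considered at each of its closed instances. A \emph{data type} is a closed
type in which $\to$ does not occur.

\subsection{Dual numbers AD}
The target language has an extra type $\kw{vect}$ with the operations of a real
vector space. The transformation $\D$ is given by
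\[
\D(\reals)=\reals\times\kw{vect},\qquad
\D(\underline c)=\tup{\underline c,0},\qquad
\D(\sign\,t)=\sign(\kw{fst}\,\D(t)),
\]
and by the following rule for primitives. The term $\D(\op(t_1,\dots,t_m))$
evaluates each $\D(t_l)$ to a pair $\tup{x_l,x_l'}$ and returns
\begin{equation}\label{eq:Dop}
\Bigl\langle \op(x_1,\dots,x_m),\
 \sum_{l=1}^m x_l' * \partial_l\op(x_1,\dots,x_m)\Bigr\rangle ,
\end{equation}
where the $\partial_l\op$ are given programs. With every other type former and
term former, $\D$ commutes.

\section{Concrete semantics}\label{sec:semantics}
The semantics is determined by a set $A$ of numbers, together with an element of
$A$ for each constant and partial maps $\op:A^m\pto A$ and
$\sign:A\pto 1\sqcup 1$. We describe it for any such $A$, and specialise in
Section~\ref{sec:two}.

\subsection{Types}
A closed type denotes a cpo. We have $\sem{\reals}=A$, $\sem{\kw0}=\emptyset$
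and $\sem{\kw1}=\{\tup{}\}$. Products and sums denote products and disjoint
unions, and $\sem{\tau\to\sigma}=[\sem\tau\pto\sem\sigma]$. A recursive type
denotes the bilimit of its finite unfoldings \cite{SP}. It comes with an order
isomorphism
$\roll:\sem{\tau[\mu\alpha.\tau/\alpha]}\to\sem{\mu\alpha.\tau}$, whose inverse
is $\unroll$.

In this construction an open type denotes a functor of mixed variance on partial
maps. We only need its action on endomaps. Let $\theta$ substitute closed types
for the free variables of $\tau$, and let $e$ assign to each such variable a map
$e_\alpha:\sem{\theta\alpha}\pto\sem{\theta\alpha}$. Leaving $\theta$ implicit,
the map $F_\tau(e):\sem{\tau\theta}\pto\sem{\tau\theta}$ is given by
\begin{gather}
F_\alpha(e)=e_\alpha,\qquad
F_{\reals}(e),\ F_{\kw0}(e),\ F_{\kw1}(e)\ \text{ are identities},\notag\\
F_{\tau\times\sigma}(e)=F_\tau(e)\times F_\sigma(e),\qquad
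F_{\tau\sqcup\sigma}(e)=F_\tau(e)\sqcup F_\sigma(e),\notag\\
F_{\tau\to\sigma}(e)(f)=F_\sigma(e)\circ f\circ F_\tau(e),\notag\\
F_{\mu\alpha.\tau}(e)=\sup_j p_j,\quad\text{where}\quad
p_0=\Omega,\quad p_{j+1}=\roll\circ F_\tau(e,p_j)\circ\unroll .\label{eq:p}
\end{gather}
In the last line, $\theta$ is extended by $\alpha\mapsto(\mu\alpha.\tau)\theta$
and $e$ by $\alpha\mapsto p_j$. Each $F_\tau$ is continuous in $e$. Hence the
$p_j$ form a chain, and $q=F_{\mu\alpha.\tau}(e)$ satisfies
\begin{equation}\label{eq:fix}
q=\roll\circ F_\tau(e,q)\circ\unroll .
\end{equation}
The one property that we take from the bilimit construction is its
\emph{minimal invariance} \cite{SP,pitts}:
\begin{equation}\label{eq:min}
F_\tau=\mathrm{id}\quad\text{for every closed type }\tau .
\end{equation}
For a closed type $\mu\alpha.\tau$, the map $p_j$ is the projection onto the
$j$-th stage of the bilimit, and \eqref{eq:min} says that
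$\sup_j p_j=\mathrm{id}$.

\subsection{Terms}
A term $\Gamma\vdash t:\tau$ denotes a partial map $\sem t$ from environments
$\eta$ to $\sem\tau$. Variables are looked up in $\eta$. If $o$ is a constant,
$\op$, $\sign$, a tuple former, $\inl$, $\inr$, $\roll$, $\unroll$ or
application, then
\[
\sem{o(t_1,\dots,t_m)}\eta=o(\sem{t_1}\eta,\dots,\sem{t_m}\eta).
\]
A let or case expression denotes $\bot$ if its first subterm does. Otherwise it
denotes the matching branch, in the environment extended by the matched values.
Finally,
\begin{gather*}
\sem{\lambda x.t}\eta=\bigl(u\mapsto\sem t\eta[x\mapsto u]\bigr),\\
\sem{\mu f.t}\eta=\sup_j\Phi^j(\Omega),\quad\text{where}\quad
\Phi(h)=\bigl(u\mapsto(\sem t\eta[f\mapsto h])(u)\bigr).
\end{gather*}

\subsection{Data types}
A \emph{shape} of a data type $\tau$ is a finite expression $\shs$ of type $\tau$
built from tuples, $\inl$, $\inr$, $\roll$ and holes of type $\reals$. Write
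$|\shs|$ for its number of holes. Filling them from left to right with
$u\in A^{|\shs|}$ gives an element $\shs(u)\in\sem\tau$. For instance, the shapes
of $\mu\alpha.\kw1\sqcup(\reals\times\alpha)$ correspond to the lengths of lists.

\begin{lemma}[Shapes]\label{lem:shapes}
For a data type $\tau$, the cpo $\sem\tau$ is discrete, and
$(\shs,u)\mapsto\shs(u)$ is a bijection $\coprod_{\shs}A^{|\shs|}\to\sem\tau$.
\end{lemma}
\begin{proof}
The constructors reflect the order, and $\inl$ and $\inr$ have incomparable
images. So $\shs(u)\le\shr(v)$ implies $\shs=\shr$ and $u=v$, by induction on
$\shs$. It remains to see that every element is a \emph{tree}, that is, of the
form $\shs(u)$.

Let $\tau$ be an open type without $\to$, and let $\theta$ substitute data types.
If each $e_\alpha$ is defined only on trees, then so is $F_\tau(e)$. This follows
by induction on $\tau$. In the case of $\mu$, it holds for each $p_j$ by
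induction on $j$, and $\sup_jp_j$ is defined only where some $p_j$ is. For closed
$\tau$, the map $F_\tau$ is defined everywhere, by \eqref{eq:min}.
\end{proof}

\subsection{The two interpretations and the meaning of correctness}\label{sec:two}
From now on, $\sem-$ is the semantics with $A=\RR$. The map $\sign$ sends
negative numbers to $\inl\tup{}$ and positive numbers to $\inr\tup{}$, and is
undefined at $0$.

Fix $k\in\NN\cup\{\infty\}$ and put $V=\RR^k$, where $\RR^\infty$ consists of the
finitely supported sequences. Let $\sem\tau'$ and $\sem t'$ be the denotations of
$\D(\tau)$ and $\D(t)$ when $\kw{vect}$ denotes $V$. As $\D$ only alters the
reals and their primitives, $\sem-'$ is the semantics above for $A=\RR\times V$.
Its constants are $(c,0)$, its sign test is $\sign'(u,v)=\sign(u)$, and its
operations $\op'$ are the maps denoted by \eqref{eq:Dop}.

For $a\in\RR^n$ and $w\in V^n$, write $a\bowtie w=((a_1,w_1),\dots,(a_n,w_n))$.
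If a real function $g$ is defined near $a$ and differentiable at $a$, its
\emph{dual number} is
\[
\dd_{a,w}\,g=\Bigl(g(a),\ \sum_{i=1}^n\partial_ig(a)\,w_i\Bigr)\in\RR\times V .
\]

\begin{assumption}[Differentiable primitives, soundly transformed]\label{ass:main}
Each $\op:\RR^m\pto\RR$ has an open domain and is differentiable on it. Moreover,
$\op'(u\bowtie v)=\dd_{u,v}\,\op$ for $u$ in that domain, and
$\op'(u\bowtie v)=\bot$ for all other $u$.
\end{assumption}

\begin{definition}[Correctness at a point]\label{def:correct}
Let $x:\tau\vdash t:\sigma$ be a program between data types, $\shs$ a shape of
$\tau$, and $a\in\RR^{|\shs|}$. We say that $\D$ is \emph{correct for $t$ at
$\shs(a)$} if one of the following holds.
\begin{itemize}
\item[(C1)] $\sem t(\shs(a))=\bot$, and $\sem t'(\shs(a\bowtie w))=\bot$ for all
$w\in V^{|\shs|}$.
\item[(C2)] There are a shape $\shr$ of $\sigma$ and real functions
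$g_1,\dots,g_m$, defined near $a$ and differentiable at $a$, such that
\begin{align*}
\sem t(\shs(y))&=\shr(g_1(y),\dots,g_m(y))
  &&\text{for all $y$ near $a$},\\
\sem t'(\shs(a\bowtie w))&=\shr(\dd_{a,w}\,g_1,\dots,\dd_{a,w}\,g_m)
  &&\text{for all $w\in V^{|\shs|}$}.
\end{align*}
\end{itemize}
\end{definition}

Regard $\sem t$ as a partial map between disjoint unions of Euclidean spaces, by
Lemma~\ref{lem:shapes}. Correctness at every point then says that the preimage of
each summand is open, that $\sem t$ is differentiable on it, and that $\sem t'$
returns the dual numbers of the components of $\sem t$ over these preimages and
is undefined elsewhere. This is exactly the conclusion of \cite{LV}, written
there as: $\sem t$ is differentiable and $\sem{\D(t)}_k=\dd^k(\sem t)$.

\section{Truncated logical relations at a point}\label{sec:relations}
This section reduces statements about programs to statements about primitives
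(Proposition~\ref{prop:transfer}). It makes no assumption on how the primitives
and the sign test are interpreted in the two semantics.

\subsection{The truncated semantics}
For $N\in\NN$, define $\sem t_N$ on the same cpos and by the same clauses as
$\sem t$, with three changes:
\begin{itemize}
\item the term former $\roll$ denotes $p_N\circ\roll$;
\item the term former $\unroll$ denotes $\unroll\circ p_N$;
\item term recursion takes $\Phi^N(\Omega)$ in place of $\sup_j\Phi^j(\Omega)$.
\end{itemize}
Here $p_N$ is the map \eqref{eq:p} of the closed recursive type concerned. Define
$\sem t_N'$ in the same way.

\begin{lemma}[Approximation]\label{lem:approx}
The maps $\sem t_N$ form a chain with supremum $\sem t$, and likewise for
$\sem t'$.
\end{lemma}
\begin{proof}
The operators $p_N\circ\roll$, $\unroll\circ p_N$ and
$\Phi\mapsto\Phi^N(\Omega)$ increase with $N$. By \eqref{eq:min} and the clause
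for recursion, their suprema are the operators that they replace. Every semantic
clause is continuous in these operators and in the denotations of the subterms.
The claim follows by induction on $t$.
\end{proof}

\subsection{Relations between germs and values}
Fix $n\in\NN$ and $a\in\RR^n$. A \emph{germ} in a set $X$ is an arbitrary function
from a neighbourhood of $a$ to $X$, where two functions are identified if they
agree near $a$.

\begin{definition}[Probes and relations]
A \emph{probe} of a closed type $\tau$ is a pair $z=(\gamma,d)$ of a germ
$\gamma$ in $\sem\tau_\bot$ and an element $d\in\sem\tau'_\bot$. It is
\begin{itemize}
\item \emph{total} if $d\neq\bot$ and $\gamma(y)\ne\bot$ for all $y$ near $a$;
\item \emph{divergent} if $d=\bot$ and $\gamma(a)=\bot$.
\end{itemize}
A \emph{relation} at $\tau$ is any set $R$ of total probes of type $\tau$. We put
\[
R_\bot=R\cup\{\text{divergent probes of type }\tau\}.
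\]
\end{definition}

An operation with a version in each of the two semantics acts on probes. The
first version acts pointwise on the germs, and the second acts on the values. For
example,
\[
(\varphi,f)\bigl((\gamma,d)\bigr)=\bigl(y\mapsto\varphi(y)(\gamma(y)),\ f(d)\bigr),
\qquad
\sem t_N(\gamma,d)=\bigl(\sem t_N\circ\gamma,\ \sem t_N'(d)\bigr).
\]
In the rest of this section, a \emph{map} means such a pair of partial maps. So
$\op$, $\roll$, $p_j$ and $F_\tau(e)$ each stand for both of their versions.
Evaluating germs at $a$ shows that
\begin{equation}\label{eq:strict}
\text{a strict operation with a divergent operand has a divergent result.}
\end{equation}

Write $e:R\pto S$ if the map $e$ sends $R$ into $S_\bot$. By \eqref{eq:strict},
it then sends $R_\bot$ into $S_\bot$. Write $e:R\both S$ if both $e:R\pto S$ and
$e:S\pto R$. We combine relations in the usual way:
\begin{gather*}
R\times S=\{\tup{z_1,z_2}\mid z_1\in R,\ z_2\in S\},\qquad
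R\sqcup S=\inl(R)\cup\inr(S),\\
R\to S=\{h\text{ total}\mid h(z)\in S_\bot\text{ for all }z\in R\}.
\end{gather*}

\subsection{Relations for recursive types}
Fix a relation $B$ at $\reals$ and a number $N$. Let $\theta$ substitute closed
types for the free variables of $\tau$, and let $\rho$ assign to each such
variable a relation $\rho_\alpha$ at $\theta\alpha$. Define a relation
$T_\tau(\rho)$ at $\tau\theta$ by structural induction on $\tau$:
\begin{gather}
T_\alpha(\rho)=\rho_\alpha,\qquad T_{\reals}(\rho)=B,\qquad
T_{\kw0}(\rho)=\emptyset,\qquad T_{\kw1}(\rho)=\{\tup{}\},\notag\\
T_{\tau\odot\sigma}(\rho)=T_\tau(\rho)\odot T_\sigma(\rho)
 \quad\text{for }\odot\in\{\times,\sqcup,\to\},\notag\\
T_{\mu\alpha.\tau}(\rho)=S_N,\quad\text{where}\quad
S_0=\emptyset,\quad S_{j+1}=\roll\bigl(T_\tau(\rho,S_j)\bigr).\label{eq:S}
\end{gather}

\begin{lemma}[Shifting by one]\label{lem:shift}\leavevmode
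\begin{itemize}
\item[(a)] If $e_\alpha:\rho_\alpha\both\tilde\rho_\alpha$ for every free variable
$\alpha$ of $\tau$, then $F_\tau(e):T_\tau(\rho)\both T_\tau(\tilde\rho)$.
\item[(b)] For every closed type $\nu=\mu\alpha.\tau$,
\[
p_N\circ\roll:T_{\tau[\nu/\alpha]}\pto T_\nu
\qquad\text{and}\qquad
\unroll\circ p_N:T_\nu\pto T_{\tau[\nu/\alpha]} .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) We use induction on $\tau$. For a variable this is the hypothesis. For
$\reals$, $\kw0$ and $\kw1$, the map is the identity and the two relations are
equal. Products and sums follow componentwise, using \eqref{eq:strict}.

For a function type, let $h\in T_{\tau\to\sigma}(\rho)$ and
$z\in T_\tau(\tilde\rho)$. Then, in turn,
\[
F_\tau(e)(z)\in T_\tau(\rho)_\bot,\qquad
h(F_\tau(e)(z))\in T_\sigma(\rho)_\bot,\qquad
F_\sigma(e)\bigl(h(F_\tau(e)(z))\bigr)\in T_\sigma(\tilde\rho)_\bot .
\]
So $F_{\tau\to\sigma}(e)(h)\in T_{\tau\to\sigma}(\tilde\rho)$. The other direction
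is symmetric.

For $\mu\alpha.\tau$, let $q=F_{\mu\alpha.\tau}(e)$, and let $S_j$ and
$\tilde S_j$ be the sequences \eqref{eq:S} for $\rho$ and $\tilde\rho$. We have
$q:S_0\both\tilde S_0$, as both are empty. If $q:S_j\both\tilde S_j$, then the
induction hypothesis for $\tau$ gives
$F_\tau(e,q):T_\tau(\rho,S_j)\both T_\tau(\tilde\rho,\tilde S_j)$. By
\eqref{eq:fix}, this means $q:S_{j+1}\both\tilde S_{j+1}$. Hence
$q:S_N\both\tilde S_N$.

(b) We claim that $p_j:S_j\both S_{j+1}$ for all $j$. This holds for $j=0$,
because $p_0=\Omega$ makes every probe divergent. If it holds for $j$, then (a)
gives $F_\tau(p_j):T_\tau(S_j)\both T_\tau(S_{j+1})$. Conjugating by $\roll$
gives the claim for $j+1$.

Since $T$ is defined compositionally, it commutes with the substitution of closed
types. Thus $T_{\tau[\nu/\alpha]}=T_\tau(T_\nu)=T_\tau(S_N)$, and
$\roll(T_{\tau[\nu/\alpha]})=S_{N+1}$. So (b) is the claim for $j=N$.
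\end{proof}

\subsection{The fundamental lemma}
Say that $B$ is \emph{closed under the primitives of $t$} if $B$ contains the
probe $(y\mapsto c,\ (c,0))$ of each constant in $t$, if $\op:B^m\pto B$ for each
$\op$ in $t$, and if $\sign:B\pto T_{\kw1\sqcup\kw1}$. This condition does not
depend on $N$.

\begin{lemma}[Fundamental lemma]\label{lem:fundamental}
Let $\Gamma\vdash t:\sigma$, and let $B$ be closed under the primitives of $t$.
If $\eta$ assigns a probe in $T_\tau$ to each $x:\tau$ in $\Gamma$, then
$\sem t_N\eta\in(T_\sigma)_\bot$.
\end{lemma}
\begin{proof}
We use induction on $t$. Variables, constants and $\tup{}$ are immediate.

\emph{Strict operations.} Suppose that $t$ is formed by $\op$, $\sign$, pairing,
$\inl$, $\inr$, application, $\roll$ or $\unroll$. If an operand is divergent,
then so is the result, by \eqref{eq:strict}. Otherwise each operand lies in its
relation, by induction. We conclude by the hypothesis on $B$ for $\op$ and
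$\sign$, by Lemma~\ref{lem:shift}(b) for $\roll$ and $\unroll$, and by the
definition of $T$ for the others.

\emph{Let and case.} If the first subterm is divergent, then so is the result.
Otherwise it lies in its relation, which excludes the type $\kw0$. By the
definitions of $R\times S$ and $R\sqcup S$, one and the same branch is selected
by its value and by its germ at all points near $a$, and the new variables are
bound to probes in their relations. Apply the induction hypothesis to that
branch.

\emph{Abstraction.} The probe $\sem{\lambda x.t}_N\eta$ is total. It sends $z$ to
$\sem t_N\eta[x\mapsto z]$, to which the induction hypothesis applies.

\emph{Recursion.} Let $\mu f.t$ have type $\tau\to\sigma$. The probe $\Omega$ lies
in $T_{\tau\to\sigma}$, since all its results are divergent. If
$h\in T_{\tau\to\sigma}$, then
$\sem t_N\eta[f\mapsto h]\in(T_{\tau\to\sigma})_\bot$ by induction. Applying this
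probe to any $z\in T_\tau$ gives an element of $(T_\sigma)_\bot$, so
$\Phi(h)\in T_{\tau\to\sigma}$. After $N$ steps,
$\Phi^N(\Omega)\in T_{\tau\to\sigma}$.
\end{proof}

\subsection{Removing the truncation at data types}
A \emph{$B$-tree} is a probe $\shs(z_1,\dots,z_l)$, where $\shs$ is a shape and
$z_1,\dots,z_l\in B$.

\begin{proposition}[Transfer]\label{prop:transfer}
Let $x:\tau\vdash t:\sigma$ be a program between data types, and let $B$ be closed
under the primitives of $t$. Then the untruncated map $(\sem t,\sem t')$ sends
every $B$-tree to a $B$-tree or to a divergent probe.
\end{proposition}
\begin{proof}
For every $N$, the relation $T_\sigma$ consists of $B$-trees. Indeed, since $\to$
does not occur in $\sigma$, it is built from $B$, $\emptyset$ and $\{\tup{}\}$ by
finitely many uses of $\times$, $\sqcup$ and $\roll$.

Given a $B$-tree $\shs(z_1,\dots,z_l)$ of type $\tau$, consider the term
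$\hat t=(\kw{let}\ x=\shs(x_1,\dots,x_l)\ \kw{in}\ t)$, with variables
$x_i:\reals$, in the environment $\eta(x_i)=z_i$. The probe that we must describe
is $(\gamma,d)=\sem{\hat t}\eta$. Put $(\gamma_N,d_N)=\sem{\hat t}_N\eta$.

The cpos $\sem\sigma$ and $\sem\sigma'$ are discrete by Lemma~\ref{lem:shapes}, so
chains in $\sem\sigma_\bot$ and $\sem\sigma'_\bot$ are eventually constant. By
Lemma~\ref{lem:approx}, we can choose $N$ with
\[
\gamma_N(a)=\gamma(a)\qquad\text{and}\qquad d_N=d .
\]
By Lemma~\ref{lem:fundamental} for this $N$, the probe $(\gamma_N,d_N)$ is
divergent or lies in $T_\sigma$. In the first case, $(\gamma,d)$ is divergent too.
In the second, $\bot\neq\gamma_N(y)\le\gamma(y)$ for all $y$ near $a$, so
$\gamma_N=\gamma$ as germs, by discreteness. Then $(\gamma,d)=(\gamma_N,d_N)$ is a
$B$-tree.
\end{proof}

\section{Correctness of dual numbers AD}\label{sec:correctness}

\begin{theorem}[AD correctness; {\cite[Theorems~8.1 and~9.22]{LV}}]\label{thm:main}
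Let $k\in\NN\cup\{\infty\}$, and suppose that Assumption~\ref{ass:main} holds.
Let $x:\tau\vdash t:\sigma$ be any program between data types, possibly
recursive. Then $\D$ is correct for $t$ at every point of $\sem\tau$. In the
notation of \cite{LV}, $\sem t$ is differentiable and
$\sem{\D(t)}_k=\dd^k(\sem t)$.
\end{theorem}
\begin{proof}
Fix a shape $\shs$ of $\tau$ with $n$ holes, a point $a\in\RR^n$ and tangents
$w\in V^n$. Take
\[
B=\{(g,\ \dd_{a,w}\,g)\mid g\text{ a germ in $\RR$ that is differentiable at }a\}.
\]
We check that $B$ is closed under the primitives. It contains the constants,
since they have derivative zero.

Consider $\op$ applied to probes in $B$ with germs $g=(g_1,\dots,g_m)$. If $g(a)$
is outside the domain of $\op$, the result is divergent, by
Assumption~\ref{ass:main}. Otherwise $\op\circ g$ is defined near $a$, because the
domain is open and $g$ is continuous at $a$. By the chain rule it is
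differentiable at $a$, and
\begin{equation}\label{eq:chain}
\begin{split}
\op'(\dd_{a,w}\,g_1,\dots,\dd_{a,w}\,g_m)
&=\Bigl(\op(g(a)),\ \sum_l\partial_l\op(g(a))\sum_i\partial_ig_l(a)\,w_i\Bigr)\\
&=\dd_{a,w}(\op\circ g).
\end{split}
\end{equation}
So the result lies in $B$.

Consider $\sign$ applied to $(g,\dd_{a,w}\,g)$. If $g(a)=0$, the result is
divergent. Otherwise $g$ has the sign of $g(a)$ near $a$, and the result lies in
$T_{\kw1\sqcup\kw1}$.

The $i$-th coordinate function has dual number $(a_i,w_i)$. Hence
$(y\mapsto\shs(y),\ \shs(a\bowtie w))$ is a $B$-tree. By
Proposition~\ref{prop:transfer}, the probe
\[
\bigl(y\mapsto\sem t(\shs(y)),\ \ \sem t'(\shs(a\bowtie w))\bigr)
\]
is divergent or a $B$-tree. These two alternatives are (C1) and (C2) for the given
$w$. The germ of this probe does not depend on $w$. It determines which
alternative holds and, by Lemma~\ref{lem:shapes}, the output shape and the germs
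in its holes. So the same alternative holds, with the same data, for all $w$.
\end{proof}

\subsection{Forward mode}
For $k=1$, the tangent part of $\dd_{a,w}\,g_j$ is the derivative of $g_j$ at $a$
in the direction $w$. So $\D(t)$ returns the output of $t$ together with the
product of the Jacobian and $w$.

\subsection{Reverse mode}
For $k\ge n$, let $w_i$ be the $i$-th standard basis vector of $\RR^k$. The
tangent part of $\dd_{a,w}\,g_j$ is then the gradient of $g_j$ at $a$, padded with
zeros. So $\D(t)$ returns the transposed Jacobian, which is the specification of
reverse mode in \cite[Section~8.7]{LV}. The choice $k=\infty$ serves all input
shapes at once. In particular, it covers arrays of unbounded length, modelled as
lists.

\section{Almost everywhere correct AD}\label{sec:ae}
Proposition~\ref{prop:transfer} also applies to primitives with kinks and to a
total sign test. In this section we replace Assumption~\ref{ass:main} by the
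following. In the terminology of \cite{lee}, it says that the primitives are
piecewise analytic under analytic partition and are given intensional
derivatives.

\begin{assumption}[Piecewise analytic primitives]\label{ass:pap}
The domain of each $\op:\RR^m\pto\RR$ is a countable disjoint union of sets
\[
C_i=\{u\in U_i\mid b_{i1}(u)\ge0,\ \dots,\ b_{ir_i}(u)\ge0\},
\]
where $U_i$ is open and the $b_{il}:U_i\to\RR$ are analytic. There are analytic
$f_i:U_i\to\RR$ with $\op(u)=f_i(u)$ and $\op'(u\bowtie v)=\dd_{u,v}\,f_i$ for
$u\in C_i$. For $u$ outside the domain, $\op'(u\bowtie v)=\bot$. The sign test is
either as before, or extended by $\sign(0)=\inl\tup{}$.
\end{assumption}

We use one fact from analysis. A real analytic function on a connected open subset
of $\RR^n$ is either identically zero or has a zero set of Lebesgue measure zero
\cite{mityagin}.

\begin{theorem}[Almost everywhere correctness; cf.~{\cite[Section~10]{LV}}]\label{thm:ae}
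Suppose that Assumption~\ref{ass:pap} holds. For every program
$x:\tau\vdash t:\sigma$ between data types and every shape $\shs$ of $\tau$, the
transformation $\D$ is correct for $t$ at $\shs(a)$ for almost all
$a\in\RR^{|\shs|}$.
\end{theorem}
\begin{proof}
Put $n=|\shs|$. Let $E$ be the least set of partial functions from $\RR^n$ to
$\RR$ that contains the coordinates and the constants of $t$, and is closed under
applying the $f_i$ and $b_{il}$ of the primitives of $t$. It is countable, and its
members are analytic on open domains. An open set has countably many components.
So, for almost every $a$,
\begin{equation}\label{eq:generic}
\text{every $g\in E$ with $g(a)=0$ vanishes near $a$.}
\end{equation}
Fix such an $a$ and any $w\in V^n$, and take
$B=\{(g,\dd_{a,w}\,g)\mid g\in E\text{ defined at }a\}$.

By \eqref{eq:generic} and continuity, each $g\in E$ defined at $a$ is positive
near $a$, negative near $a$, or zero near $a$. So $B$ is closed under either
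version of the sign test. Next, apply $\op$ to probes in $B$ with germs
$g=(g_1,\dots,g_m)$. If $g(a)$ lies in no $C_i$, the result is divergent. If
$g(a)\in C_i$, then each $b_{il}\circ g\in E$ is nonnegative at $a$, hence near
$a$. Thus $g(y)\in C_i$ near $a$, and $\op\circ g$ has the same germ as
$f_i\circ g\in E$. The computation \eqref{eq:chain}, with $f_i$ in place of $\op$,
shows that the result lies in $B$.

Since $B$ also contains the constants and the coordinates, the last paragraph of
the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\section{Related work}\label{sec:related}
The language, the transformation and both correctness theorems are taken from
Lucatelli Nunes and V\'ak\'ar \cite{LV}; see also their shorter account
\cite{LVshort}. Lemma~\ref{lem:shapes} is a concrete form of their description of
recursive data types \cite[Section~9.11]{LV}. Their proof simplified an earlier
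one of V\'ak\'ar \cite{vakar}, which treated forward mode with smooth primitives
by means of diffeological structure. Their method also yields a relational model
of the untruncated language at every type. Ours draws conclusions about the
untruncated semantics only at data types, which is all that the correctness
theorem asserts.

Relating a parametrised family of values to its dual numbers is the idea of Huot,
Staton and V\'ak\'ar \cite{HSV} and of Barthe, Crubill\'e, Dal Lago and Gavazzo
\cite{barthe}, who treat total languages. Abadi and Plotkin \cite{AP} leave
conditionals undefined on their boundaries and prove correctness for a first-order
language with recursion. Mazza and Pagani \cite{MP} argue near one input point and
approximate term recursion by finite unfoldings, as we do. Their proof is
operational, compares traces of reductions, and concerns PCF, which has no
recursive types. Huot, Lew, Mansinghka and Staton \cite{wpap} give a denotational
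proof of almost everywhere correctness, also without recursive types. Discarding
countably many analytic zero sets, as in Section~\ref{sec:ae}, follows Lee, Yu,
Rival and Yang \cite{lee} and \cite{MP}.

The classical constructions of relations on recursive domains are due to Reynolds
\cite{reynolds} and Pitts \cite{pitts}. Lemma~\ref{lem:shift} adapts a step of
Pitts' argument. It is closest to the contraction property in Azevedo de Amorim's
exposition \cite[Lemma~3.7]{amorim}, where the iterates of a type operator form a
Cauchy sequence of chain-closed relations. Those constructions go on to produce an
invariant relation. We keep the inductive step and stop at a finite stage, so we
need neither chain-closure nor a fixed point theorem for relations.

Inserting projections into terms goes back to the analysis of Scott's $D_\infty$ by
Hyland \cite{hyland} and Wadsworth \cite{wadsworth}. A syntactic relative is the
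approximate back-translation of Devriese, Patrignani and Piessens \cite{DPP}, which
Patrignani, Martin and Devriese \cite{PMD} apply to recursive types. There,
coercions between successive finite unfoldings play the role of our $p_N$, and the
approximation is justified by a step-indexed relation. Another way to keep a
semantic relation well founded is to define it by recursion on finite elements, as
in the recent papers \cite{carneiro,siek}.

What we add is the combination of truncation with a relation on germs at a single
point. With it, the full correctness theorem follows from the fundamental lemma for
simple types, one lemma on projections, and the chain rule.

\begin{thebibliography}{99}\small

\bibitem{AP} M.~Abadi and G.~D.~Plotkin.
A simple differentiable programming language.
\emph{Proc.\ ACM Program.\ Lang.} 4 (POPL), 2020.

\bibitem{amorim} A.~Azevedo de Amorim.
On Pitts' relational properties of domains. arXiv:2207.07053, 2022.

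\bibitem{barthe} G.~Barthe, R.~Crubill\'e, U.~Dal Lago and F.~Gavazzo.
On the versatility of open logical relations. In \emph{ESOP}, 2020.

\bibitem{carneiro} M.~Carneiro, T.~Coquand, A.~Frabetti Mathieu,
M.~Lennon-Bertrand, P.-A.~Melli\`es and S.~Weirich.
Definitional inversion, without normalisation. arXiv:2607.13662, 2026.

\bibitem{DPP} D.~Devriese, M.~Patrignani and F.~Piessens.
Fully-abstract compilation by approximate back-translation. In \emph{POPL}, 2016.

\bibitem{wpap} M.~Huot, A.~K.~Lew, V.~K.~Mansinghka and S.~Staton.
$\omega$PAP spaces: reasoning denotationally about higher-order, recursive
probabilistic and differentiable programs. In \emph{LICS}, 2023. arXiv:2302.10636.

\bibitem{HSV} M.~Huot, S.~Staton and M.~V\'ak\'ar.
Correctness of automatic differentiation via diffeologies and categorical gluing.
In \emph{FoSSaCS}, 2020.

\bibitem{hyland} J.~M.~E.~Hyland.
A syntactic characterization of the equality in some models for the lambda
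calculus. \emph{J.\ London Math.\ Soc.} (2) 12, 1976.

\bibitem{lee} W.~Lee, H.~Yu, X.~Rival and H.~Yang.
On correctness of automatic differentiation for non-differentiable functions.
In \emph{NeurIPS}, 2020.

\bibitem{LV} F.~Lucatelli Nunes and M.~V\'ak\'ar.
Automatic differentiation for ML-family languages: correctness via logical
relations. \emph{Math.\ Structures Comput.\ Sci.}, 2024. arXiv:2210.07724.
Section and theorem numbers refer to the revised arXiv version.

\bibitem{LVshort} F.~Lucatelli Nunes and M.~V\'ak\'ar.
Logical relations for partial features and automatic differentiation correctness.
arXiv:2210.08530, 2022.

\bibitem{MP} D.~Mazza and M.~Pagani.
Automatic differentiation in PCF.
\emph{Proc.\ ACM Program.\ Lang.} 5 (POPL), 2021. arXiv:2011.03335.

\bibitem{mityagin} B.~S.~Mityagin.
The zero set of a real analytic function. \emph{Math.\ Notes} 107, 2020.

\bibitem{PMD} M.~Patrignani, E.~M.~Martin and D.~Devriese.
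On the semantic expressiveness of recursive types.
\emph{Proc.\ ACM Program.\ Lang.} 5 (POPL), 2021.
Corrected and extended version: arXiv:2010.10859.

\bibitem{pitts} A.~M.~Pitts.
Relational properties of domains. \emph{Inform.\ and Comput.} 127(2), 1996.

\bibitem{reynolds} J.~C.~Reynolds.
On the relation between direct and continuation semantics. In \emph{ICALP}, 1974.

\bibitem{siek} J.~G.~Siek, M.~Heimerdinger, T.~Chen and D.~Shetty.
Denotational results in compiler correctness and comparisons with operational
approaches. arXiv:2611.31724, 2026.

\bibitem{SP} M.~B.~Smyth and G.~D.~Plotkin.
The category-theoretic solution of recursive domain equations.
\emph{SIAM J.\ Comput.} 11(4), 1982.

\bibitem{vakar} M.~V\'ak\'ar.
Denotational correctness of forward-mode automatic differentiation for iteration
and recursion. arXiv:2007.05282, 2020.

\bibitem{wadsworth} C.~P.~Wadsworth.
The relation between computational and denotational properties for Scott's
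$D_\infty$-models of the lambda-calculus. \emph{SIAM J.\ Comput.} 5(3), 1976.

\end{thebibliography}
\end{document}
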